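# Short proofs of the equivalence theorems for the waveguide eigenvalue problem and the tensor infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two theorems of Jarlebring, Mele and Runborg on the waveguide eigenvalue problem. The main theorem concerns nonlinear eigenvalue problems whose matrix function is analytic and invertible at the origin. It states that, in exact arithmetic, the tensor infinite Arnoldi method (TIAR) reproduces every step of the Taylor version of the infinite Arnoldi method (IAR). Our proof consists of a choice of orthonormal basis, in which the formulas of the two algorithms are identical. It needs no linear independence assumption. The other theorem reduces a periodic waveguide, with a bounded wavenumber that is real and constant on each side of a bounded region, to a problem with Dirichlet-to-Neumann boundary conditions. It applies to Floquet exponents with $\operatorname{Re}\gamma\ne0$ and $\operatorname{Im}\gamma\notin2\pi\mathbb Z$. We obtain both of its directions from one identity, found by completing a square.

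## 1. Introduction

Let $\kappa\in L^\infty(\mathbb R^2)$ be the wavenumber of a medium that is $1$-periodic in $z$. Suppose that $\kappa$ equals a real constant $\kappa_-$ for $x<x_-$ and a real constant $\kappa_+$ for $x>x_+$. A wave $e^{\gamma z}v(x,z)$ with periodic $v$ satisfies the Helmholtz equation exactly when

$$
v_{xx}+(\partial_z+\gamma)^2v+\kappa^2v=0\quad\text{on } S:=\mathbb R\times\mathbb T,\qquad \mathbb T:=\mathbb R/\mathbb Z. \tag{1.1}
$$

The waveguide eigenvalue problem asks for the $\gamma\in\mathbb C$ for which (1.1) has a nonzero solution in $H^1(S)$.

Jarlebring, Mele and Runborg [5] solve it in two stages. They first truncate $S$ with Dirichlet-to-Neumann (DtN) maps and discretize. This gives a nonlinear eigenvalue problem (NEP)

$$
M(\lambda)w=0,\qquad M(\lambda)\in\mathbb C^{n\times n},\quad w\neq0. \tag{1.2}
$$

They then solve (1.2) with TIAR, a memory-efficient form of IAR [6] that applies to general NEPs. Each stage is justified by an equivalence theorem, and the present paper contributes a simpler proof of each.

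- The main result, [5, Theorem 3.2], says that TIAR and IAR compute the same quantities in exact arithmetic when $M$ is analytic and invertible at $0$. We prove it by a change of basis (Theorem 3.1). The assumption in [5] that each iteration produces a new direction is not needed.
- The truncation result, [5, Theorem 2.3], assumes $\operatorname{Re}\gamma\ne0$ and $\operatorname{Im}\gamma\notin2\pi\mathbb Z$. Under these conditions we prove it from a single identity (Theorem 2.1). The proof uses neither uniqueness for the exterior problems nor the $C^1$ assumption of [5].

The two proofs are independent, and neither uses a result from [5].

Several methods for NEPs store a Krylov basis in compact form; see [4] for a survey. Closest to TIAR are the two-level orthogonal Arnoldi method (TOAR) [8, 9] and the compact rational Krylov method (CORK) [14]. In [5], each step of TIAR is verified by multiplying out sums of Kronecker products, and a similar calculation is made for structured functions in [10]. The shortest earlier argument known to us is that of TOAR and CORK, summarized in [1, Section 2.4]. It writes the basis matrix as $(I\otimes Z)U$ with $Z^HZ=I$, brings the new vector to the same form, and cancels the factor $I\otimes Z$ in the orthogonalization.

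That argument and ours rest on the same fact, that orthonormal coordinates preserve inner products. Its use for compact Krylov bases is due to the works just cited. The simplification here is to invoke it only once, to choose the basis of $\mathbb C^n$, in the spirit of the classical unitary invariance of Arnoldi's method [13, Lecture 34]. No factor then remains to be carried through the iteration, and no matrix identity has to be verified. A different representation, based on the block Toeplitz structure of the Krylov matrix, was recently developed for infinite GMRES in [2].

The DtN maps below are those of [5, 12], and the general technique is described in [7]. Two standard ideas enter our treatment of them. One is the extension of test functions by solutions, as in the theory of Steklov–Poincaré operators [11]. The other is Legendre's device of completing the square in a quadratic functional.

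Throughout, $\|\cdot\|$ is the Euclidean norm and $\sqrt{\cdot}$ is the principal square root. Numbered items of [5] refer to its arXiv version.

## 2. Derivation of the bounded-domain problem

### 2.1. DtN formulation

We assume in this section that

$$
\operatorname{Re}\gamma\neq0,\qquad \operatorname{Im}\gamma\notin2\pi\mathbb Z. \tag{2.1}
$$

For $k\in\mathbb Z$, let

$$
\beta_{\pm,k}:=(\gamma+2\pi ik)^2+\kappa_\pm^2,\qquad s_{\pm,k}:=\operatorname{sign}(\operatorname{Im}\beta_{\pm,k})\,i\sqrt{\beta_{\pm,k}}.
$$

By (2.1), $\operatorname{Im}\beta_{\pm,k}=2\operatorname{Re}\gamma\,(\operatorname{Im}\gamma+2\pi k)\ne0$. Hence $s_{\pm,k}$ is the square root of $-\beta_{\pm,k}$ with negative real part. Since $-\beta_{\pm,k}/(2\pi k)^2\to1$ as $|k|\to\infty$, we have $s_{\pm,k}/(2\pi|k|)\to-1$. There are therefore constants $c,C>0$ with

$$
c(1+|k|)\le-\operatorname{Re}s_{\pm,k}\le|s_{\pm,k}|\le C(1+|k|). \tag{2.2}
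$$

The DtN map $\mathcal T_\pm$ multiplies the coefficient of $e^{2\pi ikz}$ by $s_{\pm,k}$. The truncated problem is (1.1) on $S_0:=(x_-,x_+)\times\mathbb T$, with the boundary conditions

$$
\pm u_x(x_\pm,\cdot)=\mathcal T_\pm[u(x_\pm,\cdot)]. \tag{2.3}
$$

We treat both problems in weak form. For $\Omega\subseteq S$, define the bilinear form

$$
\mathcal A_\Omega(v,\phi):=\int_\Omega \big(v_x\phi_x+(v_z+\gamma v)(\phi_z-\gamma\phi)-\kappa^2v\phi\big)\,dx\,dz .
$$

Solutions and test functions are expanded with opposite signs in the exponent:

$$
v=\sum_k v_k(x)e^{2\pi ikz},\qquad \phi=\sum_k\phi_k(x)e^{-2\pi ikz}.
$$

The problem on $S$ is to find $v\in H^1(S)$ such that

$$
\mathcal A_S(v,\phi)=0\quad\text{for all }\phi\in H^1(S). \tag{2.4}
$$

The truncated problem is to find $u\in H^1(S_0)$ such that

$$
\mathcal A_{\rm DtN}(u,\phi):=\mathcal A_{S_0}(u,\phi)-\sum_\pm\sum_k s_{\pm,k}\,u_k(x_\pm)\,\phi_k(x_\pm)=0\quad\text{for all }\phi\in H^1(S_0). \tag{2.5}
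$$

The series converges absolutely by (2.2) and the trace theorem, which states that

$$
\sum_k(1+|k|)\,|u_k(x_\pm)|^2<\infty\qquad\text{for }u\in H^1(S_0). \tag{2.6}
$$

Appendix A checks that (2.4) and (2.5) have exactly the $C^1$ solutions considered in [5].

### 2.2. Completing the square

Let $S_-$ and $S_+$ be the parts of $S$ with $x<x_-$ and $x>x_+$. On $S_\pm$ we use the variable $\xi:=|x-x_\pm|$, and a prime denotes $d/d\xi$.

The *decaying extension* $\tilde u$ of $u\in H^1(S_0)$ equals $u$ on $S_0$ and has the coefficients $u_k(x_\pm)e^{s_{\pm,k}\xi}$ on $S_\pm$. By (2.2) and (2.6),

$$
\|\tilde u\|^2_{H^1(S_\pm)}=\sum_k\frac{1+4\pi^2k^2+|s_{\pm,k}|^2}{2|\operatorname{Re}s_{\pm,k}|}\,|u_k(x_\pm)|^2<\infty .
$$

The traces agree at $x=x_\pm$, so $\tilde u\in H^1(S)$. For a test function $\phi\in H^1(S_0)$, we define $\tilde\phi\in H^1(S)$ in the same way from the coefficients $\phi_k$.

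**Theorem 2.1 (Equivalence of (2.4) and (2.5)).** *Assume (2.1). A function $u\in H^1(S_0)$ solves (2.5) if and only if it is the restriction to $S_0$ of a solution $v\in H^1(S)$ of (2.4).*

*Proof.* Let $v,\phi\in H^1(S)$, and write $s$ for $s_{\pm,k}$. By Parseval's formula, $\mathcal A_{S_\pm}(v,\phi)$ is the sum over $k$ of the integrals over $\xi>0$ of

$$
v_k'\phi_k'+s^2v_k\phi_k=(v_k'-sv_k)(\phi_k'-s\phi_k)+s\,(v_k\phi_k)'.
$$

The last term integrates to $-s\,v_k(x_\pm)\phi_k(x_\pm)$, because functions in $H^1(0,\infty)$ vanish at infinity. Thus

$$
\mathcal A_S(v,\phi)=\mathcal A_{\rm DtN}(v|_{S_0},\phi|_{S_0})+\sum_\pm\sum_k\int_0^\infty(v_k'-sv_k)(\phi_k'-s\phi_k)\,d\xi. \tag{2.7}
$$

The integrals vanish if *either* $v$ or $\phi$ is a decaying extension.

If $u$ solves (2.5), then $\mathcal A_S(\tilde u,\phi)=\mathcal A_{\rm DtN}(u,\phi|_{S_0})=0$ for all $\phi\in H^1(S)$. If $v$ solves (2.4), then $\mathcal A_{\rm DtN}(v|_{S_0},\phi)=\mathcal A_S(v,\tilde\phi)=0$ for all $\phi\in H^1(S_0)$. ∎

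**Remark 2.2 (Nonzero solutions).** Suppose a solution $v$ of (2.4) vanishes on $S_0$. On $S_\pm$ its coefficients satisfy $v_k''=s^2v_k$ and vanish at $\xi=0$, so they are multiples of $\sinh(s\xi)$. This function is not square integrable, and therefore $v=0$. The two problems thus have the same eigenvalues in the region (2.1).

## 3. Derivation of TIAR

### 3.1. The infinite Arnoldi method

Let $M$ be analytic at $0$ with $M(0)$ invertible. All computations in this section are in exact arithmetic.

After $k-1$ iterations, the Taylor version of IAR [6] holds a basis matrix $Q_k$ with blocks $q_{i,j}\in\mathbb C^n$, $i,j=1,\dots,k$. It starts from $q_{1,1}=x_1/\|x_1\|$ with $x_1\ne0$. Iteration $k$ appends the zero blocks $q_{k+1,j}:=0$, $j\le k$, and computes

$$
\begin{aligned}
&\text{(a)}& y_{i+1}&=\tfrac1i\,q_{i,k}, && i=1,\dots,k,\\
&\text{(b)}& h_j&=\textstyle\sum_{i=1}^{k}q_{i,j}^Hy_i, && j=1,\dots,k,\\
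&\text{(c)}& y_{\perp,i}&=y_i-\textstyle\sum_{j=1}^kh_jq_{i,j}, && i=1,\dots,k+1,\\
&\text{(d)}& \beta&=\big(\textstyle\sum_{i=1}^{k+1}\|y_{\perp,i}\|^2\big)^{1/2},\\
&\text{(e)}& q_{i,k+1}&=y_{\perp,i}/\beta, && i=1,\dots,k+1.
\end{aligned}\tag{3.1}
$$

The vector $y_1$ is computed between (a) and (b), from

$$
y_1=-M(0)^{-1}\sum_{i=1}^kM^{(i)}(0)\,y_{i+1}. \tag{3.2}
$$

The numbers $h_1,\dots,h_k,\beta$ form the new column of the Hessenberg matrix $H_k$. The division in (e) is always possible: since $y_{\perp,k+1}=q_{k,k}/k$, the condition $q_{k,k}\neq0$ gives both $\beta>0$ and $q_{k+1,k+1}\ne0$.

### 3.2. TIAR as a change of basis

Instead of $Q_k$, TIAR stores orthonormal vectors $z_1,\dots,z_r\in\mathbb C^n$ and a tensor $[a_{i,j,\ell}]$ such that

$$
q_{i,j}=\sum_{\ell=1}^ra_{i,j,\ell}\,z_\ell,\qquad i,j=1,\dots,k. \tag{3.3}
$$

It evaluates (3.2) with the vectors $y_{i+1}=\frac1i\sum_\ell a_{i,k,\ell}z_\ell$. The Gram–Schmidt process then gives

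$$
y_1=\sum_{\ell=1}^{r'}t_\ell z_\ell,\qquad z_1,\dots,z_{r'}\text{ orthonormal}. \tag{3.4}
$$

Here $r'=r$ if $y_1\in\operatorname{span}(z_1,\dots,z_r)$, and $r'=r+1$ otherwise.

For $j\le k$, set $a_{i,j,\ell}:=0$ if $i=k+1$ or $\ell>r$, and let $g_{1,\ell}:=t_\ell$. With $\ell=1,\dots,r'$, and with $i,j$ ranging as in (3.1), TIAR computes

$$
\begin{aligned}
&\text{(a)}& g_{i+1,\ell}&=\tfrac1i\,a_{i,k,\ell},\\
&\text{(b)}& \hat h_j&=\textstyle\sum_{i=1}^k\sum_\ell\overline{a_{i,j,\ell}}\;g_{i,\ell},\\
&\text{(c)}& f_{i,\ell}&=g_{i,\ell}-\textstyle\sum_{j=1}^k\hat h_ja_{i,j,\ell},\\
&\text{(d)}& \hat\beta&=\big(\textstyle\sum_{i=1}^{k+1}\sum_\ell|f_{i,\ell}|^2\big)^{1/2},\\
&\text{(e)}& a_{i,k+1,\ell}&=f_{i,\ell}/\hat\beta.
\end{aligned}\tag{3.5}
$$

For $r=k$ and $r'=k+1$ this is the loop of [5, Algorithm 2], and the next result is then [5, Theorem 3.2].

**Theorem 3.1 (TIAR reproduces the steps of IAR).** *Let $M$ be analytic and invertible at $0$, and let $Q_k$ be the basis matrix after $k-1$ iterations of IAR. Suppose (3.3) holds with orthonormal $z_1,\dots,z_r$. Define $t_\ell$ and $z_1,\dots,z_{r'}$ by (3.4), where $y_1$ is the vector computed by IAR in iteration $k$. Then the quantities in (3.1) and (3.5) satisfy*

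1. *$y_{i+1}=\frac1i\sum_\ell a_{i,k,\ell}z_\ell$ for $i=1,\dots,k$;*
2. *$h_j=\hat h_j$ for $j=1,\dots,k$;*
3. *$y_{\perp,i}=\sum_\ell f_{i,\ell}z_\ell$ for $i=1,\dots,k+1$;*
4. *$\beta=\hat\beta$.*

*Moreover, the extended tensor and $z_1,\dots,z_{r'}$ represent $Q_{k+1}$ in the sense of (3.3).*

*Proof.* The formulas (3.1) contain only linear combinations and inner products of vectors in $\mathbb C^n$, so they read the same in every orthonormal basis. Choose one that begins with $z_1,\dots,z_{r'}$. In this basis the inputs $q_{i,j}$ and $y_1$ have the entries $a_{i,j,\ell}$ and $g_{1,\ell}$, followed by zeros. Written entry by entry, with these trailing zeros omitted, lines (a)–(e) of (3.1) are lines (a)–(e) of (3.5). Hence $g_{i,\ell}$, $f_{i,\ell}$ and $a_{i,k+1,\ell}$ are the coordinates of $y_i$, $y_{\perp,i}$ and $q_{i,k+1}$, and the scalars $h_j$ and $\beta$ are the same in both algorithms. ∎

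### 3.3. Structure of the factorization

In [5], a separate lemma establishes the factorization (3.3), and the two algorithms are identified under the condition that $q_{1,1},\dots,q_{1,m}$ are linearly independent. Both statements follow from Theorem 3.1, without that condition.

**Corollary 3.2 (Complete runs).** *Let $M$ be analytic and invertible at $0$, and let $x_1\neq0$. Start IAR from $x_1$, and start TIAR from $z_1=x_1/\|x_1\|$ and $a_{1,1,1}=1$. Then the two algorithms produce the same Hessenberg matrix $H_m$ for every $m$, including $m\ge n$. After $k-1$ iterations, (3.3) holds with*

$$
\operatorname{span}(z_1,\dots,z_r)=\operatorname{span}(q_{1,1},\dots,q_{1,k}).
$$

*Proof.* We use induction on $k$, the case $k=1$ being the initialization. By item 1 of Theorem 3.1, both algorithms insert the same vectors into (3.2) and so obtain the same $y_1$. The rest of the theorem gives the same column of $H_k$, and (3.3) for $k+1$. Finally, $\beta q_{1,k+1}=y_1-\sum_jh_jq_{1,j}$. Adjoining $q_{1,k+1}$ to the span therefore has the same effect as adjoining $y_1$, which is what (3.4) does. ∎

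**Remark 3.3 (Variants).** The proof of Theorem 3.1 does not use how $y_1$ is obtained. It also applies unchanged if lines (b)–(c) are repeated, as [5] allows, or are replaced by the modified Gram–Schmidt process. These variants again consist only of linear combinations and inner products.

## 4. Concluding remarks and outlook

TIAR is IAR written in an orthonormal basis adapted to the iteration, with the zero coordinates left out. The DtN form is the full form with a product of two first-order factors removed, and either factor can be made to vanish.

The proof in Section 2 uses (2.1) only to obtain square roots of $-\beta_{\pm,k}$ with negative real part. With $s_{\pm,k}$ defined as these roots, it applies whenever no $\beta_{\pm,k}$ lies in $[0,\infty)$. The proof in Section 3 says nothing about rounding errors, which depend on the basis. For TOAR these are analyzed in [9], and a corresponding analysis of TIAR would need further arguments.

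## Appendix A. Weak solutions and $C^1$ solutions

In [5] the problems are posed for $0<z<1$. Solutions are assumed to be $C^1$, and both $u$ and $u_z$ are required to take equal values at $z=0$ and $z=1$. We show that, under (2.1), this gives the same solutions as (2.4) and (2.5).

Let $R:=(x_-,x_+)\times(0,1)$. Suppose $u\in C^1(\overline R)$ satisfies the differential equation weakly in $R$, and $u(x,0)=u(x,1)$. Then $u(x_\pm,\cdot)\in H^1(\mathbb T)$, so $\mathcal T_\pm[u(x_\pm,\cdot)]\in L^2(\mathbb T)$ by (2.2).

Let $\phi$ be smooth and periodic in $z$. Let $\chi_\varepsilon$ be the product of two piecewise linear cutoffs, one in each variable, that rise from $0$ to $1$ within distance $\varepsilon$ of the endpoints. Then $\mathcal A_R(u,\chi_\varepsilon\phi)=0$. Since $\nabla u$ is continuous, letting $\varepsilon\to0$ gives Green's formula, and hence

$$
\begin{aligned}
\mathcal A_{\rm DtN}(u,\phi)={}&\sum_\pm\int_0^1\big(\pm u_x(x_\pm,z)-\mathcal T_\pm[u(x_\pm,\cdot)](z)\big)\,\phi(x_\pm,z)\,dz\\
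&+\int_{x_-}^{x_+}\big(u_z(x,1)-u_z(x,0)\big)\,\phi(x,0)\,dx .
\end{aligned}
$$

Such $\phi$ are dense in $H^1(S_0)$. Thus (2.5) holds if and only if (2.3) holds and $u_z$ is periodic. The same calculation on larger rectangles, with $\phi$ of bounded support in $x$, identifies (2.4) with the problem on the whole strip.

It remains to see that weak solutions are $C^1$. If $v$ solves (2.4), then $V:=e^{\gamma z}v$ lies in $H^1_{\rm loc}(\mathbb R^2)\subset L^4_{\rm loc}$, and $\Delta V=-\kappa^2V\in L^4_{\rm loc}$. A distribution on $\mathbb R^2$ whose Laplacian is in $L^4_{\rm loc}$ belongs to $W^{2,4}_{\rm loc}\subset C^1$. This follows from the Calderón–Zygmund estimate [3, Theorem 9.9], Weyl's lemma and the Sobolev embedding. So $v$ is $C^1$, and by Theorem 2.1 every solution of (2.5) is $C^1$ up to the boundary.
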